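# The Sinkhorn barycenter as a density estimator: universal consistency, equivalent kernel and data-driven regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ point clouds of size $p$, sampled from unknown and mis-aligned densities on $\mathbb R^d$, and we estimate the density of their Wasserstein barycenter. Bigot, Cazelles and Papadakis proposed to use the Sinkhorn barycenter of the raw data, and suggested that its regularization parameter $\varepsilon$ plays the role of a bandwidth. We prove that it does. For arbitrary densities with finite second moments, and for $\varepsilon\to0$, the Sinkhorn barycenter converges in $L^1$ to the density of the unregularized barycenter if and only if $p\varepsilon^{d/2}\to\infty$. This is Devroye's condition for a kernel estimator of bandwidth $\sqrt\varepsilon$. No regularity of the densities, of their supports or of the transport maps is required. In a Hölder deformation model we then bound the bias and the variance. For $d\ge3$ we obtain the minimax rate, an explicit equivalent kernel and the exact constant of the stochastic error. Finally, a Goldenshluger–Lepski rule with no unknown constant gives a single estimator that is universally consistent and adaptive up to logarithms.

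## 1 Introduction

### 1.1 Motivations

Suppose that $n$ subjects each provide a cloud of $p$ points in $\mathbb R^d$. The observations $(X_{i,j})_{i\le n,\,j\le p}$ are independent, and $X_{i,j}$ has density $f_i$. In applications such as flow cytometry, the $f_i$ are deformed copies of a common shape, and their arithmetic mean has spurious modes. A more faithful average is the Wasserstein barycenter
$$\bar f=\operatorname*{arg\,min}_{\mu}\ \frac1n\sum_{i=1}^nW_2^2(\mu,f_i),\tag{1.1}$$
which is unique and has a density [1]. This density is the object that one plots and interprets. It cannot be read from a barycenter of the empirical measures $\hat\nu_i=\frac1p\sum_j\delta_{X_{i,j}}$, which is discrete.

Bigot, Cazelles and Papadakis [3] proposed to align and smooth the data in one step, through the Sinkhorn barycenter $\hat r^\varepsilon_{n,p}$ of the $\hat\nu_i$. They compared $\varepsilon$ to a bandwidth, and selected it by the Goldenshluger–Lepski (GL) method. For $n=1$ the comparison is an identity: on $\mathbb R^d$, the estimator is the Gaussian kernel estimator of bandwidth $\sqrt\varepsilon$. For $n\ge2$ it is an implicit nonlinear function of the data, and three questions arise. For which $\varepsilon$ does it converge to $\bar f$ as a density? How large are its bias and its variance? Does a data-driven choice of $\varepsilon$ achieve the best rate?

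### 1.2 Related works

#### 1.2.1 Estimation of unregularized barycenters

Empirical barycenters are consistent in Wasserstein distance [17, 24]. Rates in this distance are known on the line [5], under conditions on the input densities [7], and, for smoothed inputs, under strong convexity of the Brenier potentials [18]. Convolving such an estimator with a kernel gives $L^1$ consistency, provided that the bandwidth dominates the Wasserstein error. This requires a rate, and hence assumptions on the inputs. Sobolev-penalized barycenters [4] come with strong-norm bounds around the penalized population barycenter.

#### 1.2.2 Sinkhorn barycenters

Sinkhorn barycenters were introduced for computational reasons [11, 2], and their blurring effect is explicit for Gaussian inputs [15]. The variance bound and the oracle inequality of [3] hold on a fixed grid. They deteriorate when the grid is refined, and the approximation error is not estimated. The authors observe that their variance bound is much too large, and ask for one of the right magnitude.

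Chizat [9] proved a grid-free bound of order $\varepsilon^{-1-d/2}p^{-1/2}$ on the relative entropy between the empirical and population Sinkhorn barycenters. It tends to zero when $p\varepsilon^{d+2}\to\infty$. For entropic transport between regular measures, Pal [22] gave a Gaussian approximation of the plan, and Mordant [21] studied sampling fluctuations as $\varepsilon\to0$.

### 1.3 Contributions

#### 1.3.1 A necessary and sufficient condition for consistency

Devroye [13] proved that a kernel estimator of bandwidth $h\to0$ is $L^1$-consistent, whatever the density, if and only if $ph^d\to\infty$. Our main result, Theorem 3.1, is that the same holds for $\hat r^\varepsilon_{n,p}$ with $h=\sqrt\varepsilon$, for all $n$, all $d$ and all densities with finite second moments. Registration therefore imposes no further restriction on the bandwidth. To our knowledge, this is the first universal consistency theorem for the density of a multivariate barycenter. Theorem 3.2 treats random densities with $n\to\infty$.

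The proof does not compare $\hat r^\varepsilon_{n,p}$ with a population Sinkhorn barycenter. It uses an exact upper bound on the average Fisher information of the conditional laws of the optimal plans. In the limit, this upper bound equals the Cramér–Rao lower bound. The conditional laws must then become Gaussian, with covariances given by the Hessians of the Brenier potentials.

The Cramér–Rao inequality was applied to entropic potentials, for another purpose, in [8]. Upgrading weak convergence of Hessians by strict convexity is an idea that appears in [12] for the Monge–Ampère equation.

#### 1.3.2 Bias, variance and equivalent kernel

In a deformation model of Hölder smoothness $s\le1$, the error is at most of order $\varepsilon^{s/2}+(p\varepsilon^{d/2})^{-1/2}$, with a logarithmic factor if $d=2$ (Theorem 4.1). For $d\ge3$, the fluctuation of the estimator is asymptotically that of an explicit kernel estimator applied to the perfectly registered data (Theorem 4.2). This gives the exact stochastic error, and answers the question of [3] for the within-subject variance in this model.

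#### 1.3.3 Data-driven choice of the regularization parameter

We give a GL rule with an explicit penalty. The selected estimator is consistent for all densities, and minimax up to logarithms in the Hölder model (Theorem 5.1).

### 1.4 Organization of the paper

Section 2 gives two structural properties of Sinkhorn barycenters. Consistency is studied in Section 3, bias and variance in Section 4, and the GL method in Section 5. Section 6 lists what remains open. Technical proofs are in Appendices A and B.

## 2 Sinkhorn barycenters and Gibbs kernels

Let $\Omega\subset\mathbb R^d$ be closed and convex with non-empty interior; $\Omega=\mathbb R^d$ is allowed. Let $\mathcal D$ be the set of probability densities on $\Omega$ with finite second moment. We identify a density with its measure. We write $\gamma_\varepsilon$ for the density of $\mathcal N(0,\varepsilon I_d)$, and $h=\sqrt\varepsilon$. For a convex function, $D^2$ denotes the Alexandrov Hessian, which is also the density of the absolutely continuous part of the distributional Hessian.

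**Definition 2.1.** Let $\nu_1,\dots,\nu_n$ be finitely supported probability measures on $\Omega$. A family of plans $\pi_i(dx,dy)$ is *feasible* if $\pi_i$ has $y$-marginal $\nu_i$ and all the $\pi_i$ have the same $x$-marginal $\mu\in\mathcal D$. The *Sinkhorn barycenter* $r$ is the $x$-marginal of the feasible family minimizing
$$\mathcal C(\pi)=\frac1n\sum_{i=1}^n\int\Big(\frac{|x-y|^2}{2}+\varepsilon\log\frac{d\pi_i}{dx\,d\nu_i}\Big)d\pi_i .$$
For $\nu_i=\hat\nu_i$ it is denoted by $\hat r^\varepsilon_{n,p}$.

This is the grid-free form of the estimator of [3], whose parameter equals $2\varepsilon$.

To a continuous function $\phi(x)=|x|^2/2+O(1+|x|)$ we associate the *Gibbs kernel*
$$K^\phi(y,x)=\mathbf 1_\Omega(x)\,e^{(x\cdot y-\phi(x)-v(y))/\varepsilon},\qquad v(y)=\varepsilon\log\int_\Omega e^{(x\cdot y-\phi(x))/\varepsilon}dx .$$
The function $v$ is smooth and convex on $\mathbb R^d$. The density $K^\phi(y,\cdot)$ has mean $\nabla v(y)$ and covariance $\varepsilon D^2v(y)>0$. For a kernel $K$, we write $\nu\otimes K$ for the plan $K(y,x)dx\,\nu(dy)$ and $\nu K$ for its $x$-marginal, and we put $Kg(y)=\int K(y,x)g(x)dx$. A family $(\phi_i)$ of such functions is *admissible* if $\frac1n\sum_i\phi_i=|x|^2/2$.

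The next lemma combines the dual formulation (see [9, Proposition 2.6]) with the interpretation of $r$ as an entropic projection [2, 10].

**Lemma 2.2.** *(i) There are functions $u_i(x)=\varepsilon\log\int e^{(x\cdot y-b_i(y))/\varepsilon}\nu_i(dy)$, with average $\bar u$, such that*
$$r\propto\mathbf 1_\Omega\, e^{(\bar u-|x|^2/2)/\varepsilon},\tag{2.1}$$
*and the unique minimizer of $\mathcal C$ is*
$$\hat\pi_i=r(x)\,e^{(x\cdot y-b_i(y)-u_i(x))/\varepsilon}dx\,\nu_i(dy)=\nu_i\otimes K^{\hat\phi_i},\qquad\hat\phi_i=u_i-\bar u+\tfrac12|x|^2 .\tag{2.2}$$

*(ii) For every admissible $(\phi_i)$ and every feasible $(\pi_i)$ with $x$-marginal $\mu$,*
$$\mathrm{KL}(\mu\,|\,r)\le\frac1n\sum_i\mathrm{KL}(\pi_i\,|\,\nu_i\otimes K^{\phi_i}).\tag{2.3}$$

*Proof.* Consider the function of finitely many variables
$$b\mapsto\varepsilon\log\int_\Omega e^{(\bar u-|x|^2/2)/\varepsilon}dx+\frac1n\sum_i\int b_i\,d\nu_i .$$
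It is unchanged when a constant is added to some $b_i$. Under the normalization $\min b_i=0$ we have $u_i\ge-C(1+|x|)$ uniformly in $b$, so the function is coercive and has a minimizer. With $r$ given by (2.1), the first-order conditions say that $\hat\pi_i$ has $y$-marginal $\nu_i$. Hence $\hat\pi$ is feasible, and the two expressions in (2.2) agree.

For admissible $\phi$ and feasible $\pi$, expanding the relative entropy gives
$$\mathcal C(\pi)=\frac\varepsilon n\sum_i\mathrm{KL}(\pi_i\,|\,\nu_i\otimes K^{\phi_i})+c(\phi),\qquad c(\phi)=\frac1n\sum_i\int\Big(\frac{|y|^2}2-v_i\Big)d\nu_i .$$
Taking $\phi=\hat\phi$ proves (i). Taking $\pi=\hat\pi$ shows that $c(\phi)\le c(\hat\phi)$. Therefore $\sum_i\mathrm{KL}(\pi_i|\hat\pi_i)\le\sum_i\mathrm{KL}(\pi_i|\nu_i\otimes K^{\phi_i})$, and (ii) follows by passing to $x$-marginals. ∎

For a Gibbs kernel with $C^1$ potential, define the rescaled Fisher information
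$$I_K(y)=\varepsilon\int_{\operatorname{int}\Omega}|\nabla_x\log K(y,x)|^2K(y,x)\,dx .$$

**Lemma 2.3.** *For all $\varepsilon>0$ and all $\nu_1,\dots,\nu_n$, the optimal kernels $K_i=K^{\hat\phi_i}$ satisfy*
$$\frac1n\sum_i\int I_{K_i}\,d\nu_i\le d .$$

*Proof.* We have $\varepsilon\nabla_xK_i=(y-\nabla\hat\phi_i)K_i$. Let $N$ be the outer normal to $\Omega$. An integration by parts, justified by the Gaussian decay of $K_i$, gives
$$I_{K_i}(y)=\int_\Omega\Delta\hat\phi_i\,K_i(y,\cdot)+\int_{\partial\Omega}(y-\nabla\hat\phi_i)\cdot N\,K_i(y,\cdot).$$
We integrate against $\nu_i$ and average over $i$. Since $\nu_iK_i=r$ for every $i$ and $\hat\phi$ is admissible, the result is $d+\int_{\partial\Omega}(\nabla\bar u(x)-x)\cdot N\,r$. The point $\nabla\bar u(x)$ is a convex combination of points of $\Omega$, so the boundary term is non-positive. ∎

## 3 Universal consistency of Sinkhorn barycenters

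### 3.1 A necessary and sufficient condition

**Theorem 3.1.** *Let $d,n\ge1$, let $f_1,\dots,f_n\in\mathcal D$ be arbitrary, and let $\bar f$ be their barycenter.*

*(i) If $a_p\le b_p$, $b_p\to0$ and $pa_p^{d/2}\to\infty$, then*
$$\sup_{a_p\le\varepsilon\le b_p}\|\hat r^\varepsilon_{n,p}-\bar f\|_1\longrightarrow0\quad\text{almost surely as }p\to\infty .$$

*(ii) Conversely, if $\varepsilon_p\to0$ is deterministic and $\|\hat r^{\varepsilon_p}_{n,p}-\bar f\|_1\to0$ in probability, then $p\varepsilon_p^{d/2}\to\infty$.*

Part (i) covers every data-driven choice of $\varepsilon$ in $[a_p,b_p]$. Part (ii) holds for each family of densities, so smoothness cannot lower the threshold.

Now let $f_1,f_2,\dots$ be independent copies of a random $f\in\mathcal D$ with $\mathbb E\int|y|^2f<\infty$. The functional $\mathbb EW_2^2(\cdot,f)$ has a unique minimizer, and this minimizer has a density [19]. We again denote it by $\bar f$. Let $\nabla\varphi_f$ be the Brenier map from $\bar f$ to $f$. We use the condition
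$$\mathbb E\,\tau(f)=d,\qquad\text{where }\ \tau(f)=\int\operatorname{tr}D^2\varphi_f(x)\,\bar f(x)\,dx .\tag{3.1}$$

Condition (3.1) always holds when $f$ takes finitely many values. Indeed, $\mathbb E\nabla\varphi_f(x)=x$ almost everywhere on $\{\bar f>0\}$ by [1, Proposition 3.8], and this finite sum can be differentiated at almost every density point of that set. The condition also holds in deformation models such as those of [6, 24], where $\mathbb E\nabla\varphi_f=\mathrm{id}$ on $\operatorname{int}\Omega$, as soon as the maps $\nabla\varphi_f$ belong to $W^{1,1}_{\rm loc}$. To see this, take the distributional divergence.

**Theorem 3.2.** *Assume (3.1). If $n\to\infty$, $\varepsilon\to0$ and $p\varepsilon^{d/2}\to\infty$, then $\mathbb E\|\hat r^\varepsilon_{n,p}-\bar f\|_1\to0$.*

No relation between $n$ and $(p,\varepsilon)$ is needed.

**Remark 3.1.** Condition (3.1) cannot be dropped. Let $f$ be the indicator of $[0,\theta]\cup[\theta+1,2]$, with $\theta$ uniform on $[0,1]$. Its quantile function is $t+\mathbf 1_{t>\theta}$, so $\bar f=\frac12\mathbf 1_{[0,2]}$. The barycenter of $f_1,\dots,f_n$ has a density with values in $\{0,1\}$, at $L^1$ distance $1$ from $\bar f$ for every $n$. By Theorem 3.1, if $\varepsilon=1/p$ and $p$ grows fast enough with $n$, then $\mathbb E\|\hat r^\varepsilon_{n,p}-\bar f\|_1\to1$.

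### 3.2 Proof of Theorem 3.1(i) and Theorem 3.2

The key step concerns a single sequence of Gibbs kernels. It is proved in Appendix A.

**Proposition 3.3.** *Let $f,\bar f\in\mathcal D$, let $\pi$ be the optimal plan between them, and define $\tau(f)$ as in (3.1). Let $\varepsilon_k\to0$, and let $\nu_k$ be probability measures with $\|\nu_k*\gamma_{\varepsilon_k}-f\|_1\to0$. Let $K_k$ be Gibbs kernels with parameter $\varepsilon_k$ and $C^1$ potentials, such that $\nu_k\otimes K_k\to\pi$ weakly. Then*
$$\liminf_k\int I_{K_k}d\nu_k\ge\tau(f).$$
*If moreover $\int I_{K_k}d\nu_k\to\tau(f)<\infty$, then $\|\nu_kK_k-\bar f\|_1\to0$.*

We deduce a statement about deterministic inputs. Randomness serves only to match each input with a limiting density.

**Proposition 3.4.** *Let $f$ be a random density as above, satisfying (3.1). Let $\varepsilon_k\to0$, and let $r_k$ be the Sinkhorn barycenter, with parameter $\varepsilon_k$, of deterministic measures $\nu_{k,1},\dots,\nu_{k,n_k}$. Suppose that there are random indices $i_k$, uniform on $\{1,\dots,n_k\}$ and defined on the same space as $f$, such that $\nu_k=\nu_{k,i_k}$ satisfies*
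$$\mathbb E\big[\|\nu_k*\gamma_{\varepsilon_k}-f\|_1+W_2^2(\nu_k,f)\big]\to0 .\tag{3.2}$$
*Then $\|r_k-\bar f\|_1\to0$.*

*Proof.* We may pass to subsequences freely, so we assume that the integrand in (3.2) tends to zero almost surely. We use the following fact twice.

(F) If $Z_k,Z\ge0$, $\liminf Z_k\ge Z$ a.s. and $\limsup\mathbb EZ_k\le\mathbb EZ<\infty$, then $Z_k\to Z$ in $L^1$, hence a.s. along a subsequence.

Indeed, $\mathbb E(Z-Z_k)_+\to0$ by dominated convergence.

Let $\pi_k=\nu_k\otimes K_k$ be the optimal plan of index $i_k$, and let $c_k=\int|x-y|^2d\pi_k$. Comparison with the kernel $\gamma_1(x-y)$ shows that the entropy term of $\pi_k$ is at least $-c_k/2-\frac d2\log2\pi$.

To build a competitor, take an optimal coupling $(X,Y)$ of $\bar f$ and $\nu_{k,i}$. Replace $X$ by $(1-\delta)X+\delta X'$, where $X'$ is independent and uniform on a fixed ball in $\Omega$. This gives a feasible family whose entropy terms are at most a constant $C_\delta$. Letting $k\to\infty$ and then $\delta\to0$, we obtain
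$$\limsup_k\mathbb Ec_k\le\mathbb EW_2^2(\bar f,f).$$

Thus $(r_k)$ has bounded second moments. By lower semicontinuity, its weak limit points minimize $\mathbb EW_2^2(\cdot,f)$, so $r_k\to\bar f$ weakly. It follows that $\liminf c_k\ge W_2^2(\bar f,f)$ a.s. By (F), $c_k\to W_2^2(\bar f,f)$ a.s. along a subsequence. Hence, almost surely, $\pi_k$ converges weakly to the unique optimal plan between $\bar f$ and $f$.

Put $Z_k=\int I_{K_k}d\nu_k$. Proposition 3.3 gives $\liminf Z_k\ge\tau(f)$ a.s. Lemma 2.3 and (3.1) give $\mathbb EZ_k\le d=\mathbb E\tau(f)$. By (F), $Z_k\to\tau(f)<\infty$ a.s. along a subsequence. Since $\nu_kK_k=r_k$, the second part of Proposition 3.3 concludes the proof. ∎

*Proof of Theorem 3.1(i).* By [13], $\mathbb E\|\hat\nu_i*\gamma_\varepsilon-f_i\|_1\to0$ along every sequence $\varepsilon\in[a_p,b_p]$, hence uniformly on this interval. By McDiarmid's inequality, the norm exceeds its mean by $t$ with probability at most $e^{-pt^2/2}$. The norm is also $C_d$-Lipschitz in $\log\varepsilon$, which ranges over an interval of length $O(\log p)$. By the Borel–Cantelli lemma, its supremum over $[a_p,b_p]$ tends to zero a.s. Moreover $W_2(\hat\nu_i,f_i)\to0$ a.s.

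Fix data for which these convergences hold, and any sequence $\varepsilon_p\in[a_p,b_p]$. Proposition 3.4 applies, with a single uniform index $i$ and $f=f_i$. ∎

*Proof of Theorem 3.2.* By [13] and dominated convergence, the average
$$\frac1n\sum_i\big(\|\hat\nu_i*\gamma_\varepsilon-f_i\|_1+W_2^2(\hat\nu_i,f_i)\big)$$
tends to zero in mean. Every subsequence therefore has a further subsequence along which it tends to zero a.s.

The empirical law of $f_1,\dots,f_n$ converges a.s. to the law of $f$, in the $W_1$ distance built on the separable space $L^1((1+|y|^2)dy)$. Also $W_2^2(g,g')\le2\int|y|^2|g-g'|$ for $g,g'\in\mathcal D$. For almost all data we can thus find indices satisfying (3.2) along the subsequence. Proposition 3.4 gives convergence in probability, and the error is bounded by $2$. ∎

### 3.3 Proof of Theorem 3.1(ii)

Write $\hat r=\hat r_{n,p}^{\varepsilon_p}$, and suppose that $ph^d$ is bounded along a subsequence, to which we restrict. Given the data, draw $X\sim\hat r$. Then draw $Y_1,\dots,Y_n$, conditionally independent, with $(X,Y_i)\sim\hat\pi_i$. Let $\mathbb P_X$ denote probability given the data and $X$, and put $S=\sum_i(Y_i-X)/h$.

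By (2.1) and (2.2), whenever $X+ht\in\Omega$,
$$\mathbb E_Xe^{t\cdot S}=e^{n|t|^2/2}\Big(\frac{\hat r(X+ht)}{\hat r(X)}\Big)^n .$$
For each $t\in\mathbb R^d$, the consistency of $\hat r$ implies
$$\mathbb E\Big|\frac{\hat r(X+ht)}{\hat r(X)}-1\Big|\le\mathbb E\|\hat r(\cdot+ht)-\hat r\|_1\to0 .$$
So the law of $S$ under $\mathbb P_X$ converges weakly, in probability, to $\mathcal N(0,nI_d)$. This has two consequences.

(a) The largest atom of $S$ under $\mathbb P_X$ tends to zero in probability.

(b) For a fixed large $\rho$, we have $\mathbb P_X(|S|\le\rho)\ge3/4$ with probability tending to one. On this event, each $Y_i$ belongs to some ball of radius $\rho h$ with $\mathbb P_X$-probability at least $3/4$. This follows by conditioning on the other summands.

Call an observation *crowded* if more than $m$ points of its own cloud lie within distance $2\rho h$ of it. Given $X_{i,1}=y$, the expected number of such points is at most $1+Cph^df_i^*(y)$. Here $f_i^*$ is the Hardy–Littlewood maximal function, which is finite a.e. Since $Y_i$ is uniform on the $i$-th cloud, we can fix $m$ so that $\mathbb P(Y_i\text{ is crowded})\le1/(8n)$ for all $i$ and $p$.

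By Markov's inequality, with probability at least $1/2$ we have $\mathbb P_X(Y_i\text{ is crowded})\le1/4$ for every $i$. If the event in (b) also occurs, each of its balls contains a point that is not crowded, and hence at most $m$ points of the cloud. Each $Y_i$ then has an atom of mass at least $3/(4m)$, so $S$ has an atom of mass at least $(3/(4m))^n$. This contradicts (a). ∎

## 4 Bias and variance of Sinkhorn barycenters

### 4.1 Rate of convergence and equivalent kernel

No rate holds uniformly over $\mathcal D$, even for $n=1$. In this section $n$ is fixed, and we use the following deformation model.

**Assumption 4.1.** Let $d\ge2$, $\Omega=[0,1]^d$, $0<s\le1$ and $M\ge2$. The densities are $f_i=(\nabla\varphi_i)_\#\bar f$, where:

- $M^{-1}\le\bar f\le M$ on $\Omega$, and $\bar f$ is $s$-Hölder on $\Omega$ with constant $M$;
- $\varphi_i\in C^2(\mathbb R^d)$, and $A_i=D^2\varphi_i$ is $s$-Hölder with constant $M$ and satisfies $M^{-1}I_d\le A_i\le MI_d$;
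- $\varphi_i=|x|^2/2$ outside $\Omega$, and $\frac1n\sum_i\varphi_i=|x|^2/2$ everywhere.

Each $\nabla\varphi_i$ is then a diffeomorphism of $\Omega$, and $\bar f$ is the barycenter of the $f_i$ [1, Proposition 3.8]. The *registered data* $Z_{i,j}=(\nabla\varphi_i)^{-1}(X_{i,j})$ are iid with density $\bar f$, and are not observed. We put
$$\hat\mu_i=\frac1p\sum_j\delta_{Z_{i,j}},\qquad\alpha_i=\hat\mu_i-\bar f,\qquad\sigma=(p\varepsilon^{d/2})^{-1/2},\qquad\ell=\begin{cases}\log p&\text{if }d=2,\\1&\text{if }d\ge3.\end{cases}$$
Constants $c,C$ depend only on $d,n,s,M$, and $p$ is larger than such a constant. We always assume
$$\varepsilon\le1,\qquad p\varepsilon^{d/2}\ge(\log p)^{d+3}.\tag{4.1}$$

**Theorem 4.1.** *Under Assumption 4.1 and (4.1),*
$$\mathbb E\|\hat r^\varepsilon_{n,p}-\bar f\|_1\le C\big(\varepsilon^{s/2}+\sigma\sqrt\ell\big).$$
*Moreover, $\|\hat r^\varepsilon_{n,p}-\bar f\|_1\le C(\varepsilon^{s/2}+\sigma\sqrt{\ell\log p})$ with probability at least $1-Cp^{-2}$.*

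For $d\ge3$ and $\varepsilon=p^{-2/(2s+d)}$, the risk is $O(p^{-s/(2s+d)})$. This rate is minimax. Indeed, the submodel $\varphi_i=|x|^2/2$ is the estimation of a Hölder density from $np$ observations, for which the lower bound $c(np)^{-s/(2s+d)}$ is classical (see e.g. [23]).

We now identify the stochastic term. For $z\in\Omega$ and $\xi\ne0$, let
$$a_i(\xi)=e^{-\frac12\xi\cdot A_i(z)^{-1}\xi},\qquad w_i(\xi)=\frac{(1-a_i(\xi)^2)^{-1}}{\sum_{l=1}^n(1-a_l(\xi)^2)^{-1}} .$$
The *equivalent kernel* $\kappa_{i,z}\in L^2(\mathbb R^d)$ is the function with Fourier transform $w_ia_i$, for the convention $\hat g(\xi)=\int e^{-\mathrm i\xi\cdot x}g(x)dx$. Put
$$U(x)=\sum_{i=1}^n\int\frac1{h^d}\,\kappa_{i,z}\Big(\frac{x-z}h\Big)\alpha_i(dz),\qquad R(z)=\sum_{i=1}^n\|\kappa_{i,z}\|_2^2 .$$

**Theorem 4.2.** *Let $d\ge3$ and fix densities satisfying Assumption 4.1. If $p\to\infty$ and $\varepsilon\to0$ subject to (4.1), then*
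$$\mathbb E\|\hat r^\varepsilon_{n,p}-\bar f-U\|_{L^1(\Omega)}\le C\varepsilon^{s/2}+o(\sigma).$$
*If moreover $\varepsilon^{s/2}=o(\sigma)$, then*
$$\sqrt{p\varepsilon^{d/2}}\ \mathbb E\|\hat r^\varepsilon_{n,p}-\bar f\|_1\longrightarrow\sqrt{\frac2\pi}\int_\Omega\sqrt{\bar f(x)R(x)}\,dx .\tag{4.2}$$

**Remark 4.1.** We have $M^{-2}\le nw_i\le M^2$, so $nR$ is bounded above and below in terms of $d$ and $M$ only. The stochastic error is thus of order $(np\varepsilon^{d/2})^{-1/2}$, as if all $np$ observations had been perfectly registered and pooled. In the absence of deformation, $\kappa_{i,z}=\gamma_1/n$, and $U$ is exactly the fluctuation of the pooled Gaussian kernel estimator.

### 4.2 Proof of Theorem 4.1

We apply (2.3) with the Brenier potentials $\varphi_i$, as suggested by the Gaussian approximation of [22]. In registered coordinates, their Gibbs kernels are
$$P_i(z,x)=K^{\varphi_i}(\nabla\varphi_i(z),x)\ \propto\ \mathbf 1_\Omega(x)\,e^{-[\varphi_i(x)-\varphi_i(z)-\nabla\varphi_i(z)\cdot(x-z)]/\varepsilon}.$$
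Let $P_0$ correspond to $\varphi_0=|x|^2/2$. We write $G(u)$ for any function of the form $Ch^{-d}e^{-c|u|^2/h^2}$. On $\Omega^2$,
$$P_i+h|\nabla_xP_i|+h|\nabla_zP_i|\le G(x-z),\qquad P_i\ge ch^{-d}\ \text{ if }|x-z|\le2\sqrt d\,h .\tag{4.3}$$

The marginals $\hat\mu_iP_i$ are not equal, so the plans must be corrected. The cost of the correction is measured as follows. A *flux* of a bounded function $e$ on $\Omega$ is a vector field $J$ such that
$$\int_\Omega\zeta\,\Big(e-\int_\Omega e\Big)=\int_\Omega\nabla\zeta\cdot J\quad\text{for all Lipschitz }\zeta .$$
We say that $e$ *has size* $\omega$ if $|e-\int e|+|J|/h\le\omega$ pointwise for some flux $J$. Sizes add, and constants have size zero.

Take the regular grid of $\Omega$ with mesh $1/\lceil1/h\rceil$. Let $(\chi_a)$ be the partition of unity formed by its multilinear hat functions, and let $Q_a=\operatorname{supp}\chi_a$. Divide each cell into $\lceil\log p\rceil^d$ equal *small cubes*. By (4.1), a small cube $Q$ has volume $|Q|\ge c(\log p)^3/p$. By Bernstein's inequality, the event
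$$\mathcal A=\big\{|\alpha_i(Q)|\le C|Q|/\log p\ \text{ for all }i\text{ and all small cubes }Q\big\}$$
has probability at least $1-p^{-2}$. On $\mathcal A$ we have $ch^d\le\hat\mu_i(Q_a)\le Ch^d$.

**Lemma 4.3.** *Suppose that $\mathcal A$ holds. Let $g_1,\dots,g_n$ be continuous, with $\sum_ig_i=0$ and $\|g_i\|_\infty\le1$, and put*
$$\tilde P_i(z,x)=P_i(z,x)\,e^{g_i(x)}/P_ie^{g_i}(z).$$
*Let $\mu\le C$ be a probability density on $\Omega$, and let $\mu-\hat\mu_i\tilde P_i$ have size $\omega_i$. There is a constant $c_1>0$ such that, if $\max_i\|\omega_i\|_\infty\le c_1$, then*
$$\|\hat r^\varepsilon_{n,p}-\mu\|_1\le C\sum_i\|\omega_i\|_2 .$$

*Proof.* Fix $i$, and let $J$ be the given flux of $e=\mu-\hat\mu_i\tilde P_i$. The function $e_a=\chi_ae-\nabla\chi_a\cdot J$ is supported in $Q_a$, has integral zero and satisfies $|e_a|\le C\omega_i$. Also $\sum_ae_a=e$. Define
$$P_i'(z,x)=\tilde P_i(z,x)+\sum_a\frac{\mathbf 1_{Q_a}(z)}{\hat\mu_i(Q_a)}\,e_a(x).$$
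Then $\int P_i'(z,x)dx=1$ and $\hat\mu_iP_i'=\mu$. By (4.3), $|P_i'/\tilde P_i-1|\le C\omega_i(x)$, so $P_i'\ge0$ if $c_1$ is small. Bounding the relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(\hat\mu_i\otimes P_i'\,|\,\hat\mu_i\otimes\tilde P_i)\le C\int\omega_i^2\,(\hat\mu_i\tilde P_i)\le C\|\omega_i\|_2^2 .$$
After the change of variable $y=\nabla\varphi_i(z)$, the plans $\hat\mu_i\otimes P'_i$ are feasible, and the $\tilde P_i$ are the Gibbs kernels of the admissible family $\varphi_i-\varepsilon g_i$. We conclude by (2.3) and Pinsker's inequality. ∎

The next three lemmas, proved in Appendix B, provide the sizes that we need.

**Lemma 4.4 (local terms).** *Let $|b(z,x)|\le\eta\,G(x-z)$ and $\int_\Omega b(z,x)dx=0$ for all $z$. Let $\lambda$ be a positive measure on $\Omega$ with $\lambda(Q_a)\le Ch^d$ for all $a$. Then $\lambda b=\int b(z,\cdot)\lambda(dz)$ has size $C\eta$.*

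**Lemma 4.5 (bias).** *The density $r_0=\bar fP_0$ satisfies $c\le r_0\le C$ on $\Omega$ and $\|r_0-\bar f\|_1\le Ch^s$. Each $r_0-\bar fP_i$ has size $Ch^s$.*

**Lemma 4.6 (noise).** *Let $b$ be deterministic, with $|b|+h|\nabla_xb|\le C_0h^{-d}(1+|x-z|/h)^{-d-1}$. Then $\alpha_ib$ has a size $\omega$ such that $\mathbb E\|\omega\|_2^2\le CC_0^2\ell\sigma^2$ and, with probability at least $1-p^{-2}$,*
$$\|\alpha_ib\|_\infty+\|\omega\|_\infty\le CC_0\,\sigma\sqrt{\ell\log p}.$$
*If $d\ge3$, put $q=2d/(d+2)$ and $\tilde b_z(u)=h^d\,b(z,z+hu)\mathbf 1_\Omega(z+hu)$. Then also*
$$\mathbb E\|\omega\|_2^2\le C\sigma^2\int_\Omega\big(\|\tilde b_z\|_2^2+\|\tilde b_z\|_q^2\big)dz .\tag{4.4}$$

We can now prove Theorem 4.1. We may assume that $h$ is smaller than a constant, since the $L^1$ error never exceeds $2$. Apply Lemma 4.3 with $g_i=0$ and $\mu=r_0$. By Lemmas 4.5 and 4.6, the function
$$r_0-\hat\mu_iP_i=(r_0-\bar fP_i)-\alpha_iP_i$$
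has size $Ch^s+\omega_i$, where $\mathbb E\|\omega_i\|_2^2\le C\ell\sigma^2$. Outside an event of probability $Cp^{-2}$, the event $\mathcal A$ holds and $\|\omega_i\|_\infty\le C\sigma\sqrt{\ell\log p}$, which is small by (4.1). There we obtain
$$\|\hat r^\varepsilon_{n,p}-\bar f\|_1\le Ch^s+C\sum_i\|\omega_i\|_2 .$$
Both assertions follow. ∎

### 4.3 Proof of Theorem 4.2

We now choose the $g_i$ in Lemma 4.3 so as to cancel the noise at first order. The linearization of $g_i\mapsto\bar f\tilde P_i$ at zero is
$$L_ig(x)=\int\bar f(z)P_i(z,x)\big(g(x)-P_ig(z)\big)dz .$$
At scale $h$ around an interior point $z$, this operator approaches the Fourier multiplier $\bar f(z)(1-a_i^2)$. We invert this multiplier away from $\xi=0$.

*Step 1: the correctors.* Fix an even $\vartheta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one near the origin. For $0<\delta<1$ put $\beta=1-\vartheta(\cdot/\delta)$, and define
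$$\widehat{\kappa^\delta_{l,z}}=\beta\,w_la_l,\qquad\widehat{\Gamma_{il,z}}=\frac{\beta\,(w_l-\mathbf 1_{l=i})\,a_l}{\bar f(z)(1-a_i^2)} .$$
These functions depend continuously on $z\in\Omega$ in the Schwartz space. The definition of $w_l$ gives $\sum_i\Gamma_{il,z}=0$. For a function $F_z$ write $F_z^h(x)=h^{-d}F_z((x-z)/h)$, and set
$$g_i=\sum_l\int\Gamma^h_{il,z}\,\alpha_l(dz),\qquad U^\delta=\sum_l\int(\kappa^\delta_{l,z})^h\,\alpha_l(dz),\qquad\mu=r_0+U^\delta-\int_\Omega U^\delta .$$
Then $\sum_ig_i=0$. By Lemma 4.6, outside an event of probability $Cp^{-2}$, the event $\mathcal A$ holds and
$$\|g_i\|_\infty+\|U^\delta\|_\infty\le\eta:=C_\delta\,\sigma\sqrt{\log p}.$$
Since $\eta\to0$, the function $\mu$ is then a bounded probability density for large $p$.

*Step 2: the nonlinear terms.* Write $\tilde P_i=P_i+b_i'+b_i''$, where $b_i'(z,x)=P_i(z,x)(g_i(x)-P_ig_i(z))$. Both $b_i'$ and $b_i''$ have integral zero in $x$, and
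$$|b_i'|+h|\nabla_zb_i'|\le\eta\,G(x-z),\qquad|b_i''|\le\eta^2G(x-z).$$
Up to an additive constant,
$$\mu-\hat\mu_i\tilde P_i=(r_0-\bar fP_i)+(U^\delta-\alpha_iP_i-L_ig_i)-\alpha_ib_i'-\hat\mu_ib_i'' .\tag{4.5}$$
The first term has size $Ch^s$. By Lemma 4.4, the last has size $C\eta^2=o(\sigma)$.

For the third term, let $Q$ be a small cube with center $z_Q$. On $\mathcal A$, the Lipschitz bound in $z$ gives
$$\Big|\int_Qb'_i(z,x)\,\alpha_i(dz)\Big|\le\frac{\eta\,|Q|}{\log p}\,G(x-z_Q).$$
Lemma 4.4 with $\lambda=\sum_Q|Q|\delta_{z_Q}$ shows that $\alpha_ib_i'$ has size $C\eta/\log p=o(\sigma)$. This bound is deterministic on the event considered, so the dependence of $g_i$ on the data causes no difficulty.

*Step 3: the linear term.* The second term of (4.5) equals $\sum_l\alpha_lb_{il}$, with the deterministic kernels
$$b_{il}(z,\cdot)=(\kappa^\delta_{l,z})^h-\mathbf 1_{l=i}P_i(z,\cdot)-L_i\Gamma^h_{il,z}.$$
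By (4.3), they satisfy the hypothesis of Lemma 4.6 with $C_0=C_\delta$. Let $\omega_{il}$ be the resulting sizes. Their supremum norms are $O(\eta)$ with probability at least $1-Cp^{-2}$.

Fix $z\in\operatorname{int}\Omega$. By continuity of $\bar f$ and $A_i$, the function $u\mapsto h^db_{il}(z,z+hu)$ converges pointwise to the function with Fourier transform
$$\beta w_la_l-\mathbf 1_{l=i}\,a_i-\beta(w_l-\mathbf 1_{l=i})a_l=-\mathbf 1_{l=i}\,\vartheta(\cdot/\delta)\,a_i .$$
By Young's inequality, this limit has $L^2$ norm $O(\delta^{d/2})$ and $L^q$ norm $O(\delta^{(d-2)/2})$. Dominated convergence in (4.4) yields
$$\limsup\ \sigma^{-2}\,\mathbb E\|\omega_{il}\|_2^2\le C\delta^{d-2}.$$

*Step 4: conclusion.* The constants of Lemma 4.3 do not depend on $\delta$, so
$$\mathbb E\|\hat r^\varepsilon_{n,p}-\mu\|_1\le Ch^s+C\delta^{(d-2)/2}\sigma+o(\sigma).$$
Moreover $\mathbb E|\int U^\delta|\le C_\delta\,p^{-1/2}=o(\sigma)$, and Plancherel's identity gives $\mathbb E\|U-U^\delta\|_2^2\le C\delta^d\sigma^2$. Since $\|r_0-\bar f\|_1\le Ch^s$ and $\delta$ is arbitrary, the first assertion follows.

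For $x\in\operatorname{int}\Omega$, the variable $U^\delta(x)/\sigma$ is a sum of independent centered terms, each $O(\sigma)$. Its variance is bounded uniformly in $x$, and tends to $\bar f(x)R^\delta(x)$, where $R^\delta(x)=\sum_l\|\kappa^\delta_{l,x}\|_2^2$. By Lindeberg's theorem and dominated convergence,
$$\sigma^{-1}\mathbb E\|U^\delta\|_{L^1(\Omega)}\to\sqrt{2/\pi}\int_\Omega\sqrt{\bar fR^\delta}.$$
Letting $\delta\to0$ proves (4.2). ∎

## 5 Goldenshluger–Lepski method and adaptation

We use the selection principle of [14, 16], as in [3], with a penalty given by Theorem 4.1. Let $\Lambda$ be the set of $\varepsilon=2^{-j}$, $j\in\mathbb N$, that satisfy (4.1). It is non-empty for large $p$. For $\varepsilon\in\Lambda$ define
$$V(\varepsilon)=\frac{(\log p)^{3/2}}{\sqrt{p\varepsilon^{d/2}}},\qquad B(\varepsilon)=\max_{\varepsilon'\in\Lambda,\ \varepsilon'\le\varepsilon}\big[\|\hat r^\varepsilon_{n,p}-\hat r^{\varepsilon'}_{n,p}\|_1-2V(\varepsilon')\big]_+ ,$$
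and let $\hat\varepsilon$ minimize $B+2V$ over $\Lambda$. This rule involves neither $s$ nor $M$.

**Theorem 5.1.** *(i) For all $d$, $n$, $\Omega$ and $f_1,\dots,f_n\in\mathcal D$, we have $\|\hat r^{\hat\varepsilon}_{n,p}-\bar f\|_1\to0$ almost surely as $p\to\infty$.*

*(ii) Under Assumption 4.1,*
$$\mathbb E\|\hat r^{\hat\varepsilon}_{n,p}-\bar f\|_1\le C\Big(\frac{(\log p)^3}{p}\Big)^{s/(2s+d)} .$$

*Proof.* Drop the indices $n,p$, and put
$$D(\varepsilon)=\max_{\varepsilon'\in\Lambda,\ \varepsilon'\le\varepsilon}\big[\|\hat r^{\varepsilon'}-\bar f\|_1-V(\varepsilon')\big]_+ .$$
Since $V$ is decreasing, $B\le2D$. For $\varepsilon\in\Lambda$, the definitions of $B$ and $\hat\varepsilon$ give
$$\|\hat r^{\hat\varepsilon}-\hat r^\varepsilon\|_1\le B(\varepsilon\vee\hat\varepsilon)+2V(\varepsilon\wedge\hat\varepsilon)\le2B(\varepsilon)+4V(\varepsilon).$$
We obtain the oracle inequality
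$$\|\hat r^{\hat\varepsilon}-\bar f\|_1\le5\min_{\varepsilon\in\Lambda}\{D(\varepsilon)+V(\varepsilon)\}.\tag{5.1}$$

For (i), take $\varepsilon=\min\Lambda$. Then $V(\varepsilon)\le(\log p)^{-d/2}$, and $D(\varepsilon)\to0$ a.s. by Theorem 3.1.

For (ii), Theorem 4.1 and a union bound show that, for large $p$ and with probability at least $1-C/p$, we have $D(\varepsilon)\le C\varepsilon^{s/2}$ for all $\varepsilon\in\Lambda$. It remains to take $\varepsilon$ of order $((\log p)^3/p)^{2/(2s+d)}$ in (5.1). ∎

## 6 Conclusion and perspectives

The Sinkhorn barycenter has the same consistency threshold as a kernel estimator of bandwidth $\sqrt\varepsilon$, for all densities with finite second moments. In a regular deformation model it also has the same bias–variance trade-off.

The quantitative results are less general than Theorem 3.1. They assume a fixed $n$, smoothness $s\le1$, and deformations that are flat at the boundary. The exact constant is proved only for $d\ge3$. It would be useful to remove these restrictions, and to account for the discretization of the barycenter itself. Remark 3.1 raises a further question: when (3.1) fails, how fast may $\varepsilon$ decrease with the number of subjects?

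## A Equality in the Cramér–Rao bound – Proof of Proposition 3.3

We first need two lemmas. We write $h_k=\sqrt{\varepsilon_k}$, and set $\operatorname{tr}H^{-1}=+\infty$ for a singular matrix $H\ge0$.

**Lemma A.1.** *If $\varepsilon_k\to0$ and $\|\nu_k*\gamma_{\varepsilon_k}-f\|_1\to0$, there are random variables $Y_k\sim\nu_k$ and $Y\sim f$ such that $|Y_k-Y|/h_k\to0$ in probability.*

*Proof.* Consider the set of $\kappa\in L^1(\mathbb R^d)$ such that $\nu_k*h_k^{-d}\kappa(\cdot/h_k)\to f\int\kappa$ in $L^1$. It is a closed translation-invariant subspace, and it contains $\gamma_1$, whose Fourier transform does not vanish. By Wiener's Tauberian theorem it is all of $L^1$.

Take for $\kappa$ a density supported in the ball of radius $\rho$. A maximal coupling gives $\mathbb P(|Y_k-Y|>\rho h_k)\to0$. Let $\rho\to0$ slowly with $k$, and glue the couplings along $Y$. ∎

**Lemma A.2.** *Let $\eta_k,\eta_k'$ be probability densities on $\mathbb R^d$ with $\|\eta_k-\eta_k'\|_1\to0$ and $\int uu^T\eta'_k(u)du\to H$. Suppose that $\eta_k$ is positive and $C^1$ on an open set $O_k$, that every ball lies in $O_k$ for large $k$, and that $\int_{O_k}|\nabla\log\eta_k|^2\eta_k\to I<\infty$. Then $I\ge\operatorname{tr}H^{-1}$. If equality holds, then $\eta_k'\to\mathcal N(0,H)$ in $L^1$.*

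*Proof.* The sequence $(\eta_k)$ is tight, and $\sqrt{\eta_k}$ is eventually bounded in $W^{1,2}$ of each ball. By Rellich's theorem, every subsequence has a further subsequence converging in $L^1$ to a density $\eta$. By lower semicontinuity, $\eta$ has Fisher information $I(\eta)\le I$, and its second moment matrix satisfies $0<\Sigma\le H$. An integration by parts gives
$$0\le\int|\nabla\log\eta+\Sigma^{-1}u|^2\eta=I(\eta)-\operatorname{tr}\Sigma^{-1}\le I-\operatorname{tr}H^{-1}.$$
In case of equality, $\Sigma=H$ and $\nabla\eta=-H^{-1}u\,\eta$, so $\eta=\mathcal N(0,H)$. ∎

*Proof of Proposition 3.3.* Let $\psi$ be the convex conjugate of $\varphi_f$, so that $\pi=(\nabla\psi,\mathrm{id})_\#f$. Put $H=D^2\psi$. By [20, Section 4 and Appendix], the following facts hold $f$-a.e.: $\nabla\psi$ is injective, $H$ is invertible, $H^{-1}=D^2\varphi_f(\nabla\psi)$, and
$$\bar f(\nabla\psi)\det H=f .\tag{A.1}$$
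In particular $\tau(f)=\int f\operatorname{tr}H^{-1}$. For both assertions, we may assume that $\int I_{K_k}d\nu_k$ has a finite limit, and then extract subsequences freely. Let $v_k$ be the convex function normalizing $K_k$, and put $H_k=D^2v_k$.

*Step 1: convergence of $v_k$.* Let $O$ be the interior of the convex hull of the $y$-projection of $\operatorname{supp}\pi$. It has full $f$-measure.

Let $(x,y)\in\operatorname{supp}\pi$ and $\rho>0$. By weak convergence there are $c>0$ and, for large $k$, points $y_k\in B(y,\rho)$ such that $K_k(y_k,\cdot)$ gives mass at least $c$ to $B(x,\rho)$. Since
$$e^{(v_k(y')-v_k(y_k))/\varepsilon_k}=\int e^{x'\cdot(y'-y_k)/\varepsilon_k}K_k(y_k,x')\,dx',$$
we get, for all $y'\in\mathbb R^d$,
$$v_k(y')\ge v_k(y_k)+x\cdot(y'-y_k)-\rho|y'-y_k|+\varepsilon_k\log c .\tag{A.2}$$

A compact set $E\subset O$ lies in the interior of the convex hull of finitely many such points $y$. For small $\rho$ it also lies in the convex hull of the corresponding $y_k$. By (A.2), the values of $v_k$ at these points differ by $O(1)$. Convexity gives an upper bound for $v_k$ on $E$, and (A.2) gives a lower bound. Thus the oscillation of $v_k$ on $E$ is bounded.

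Along a subsequence and up to additive constants, $v_k$ therefore converges locally uniformly on $O$ to a convex function $v$. Letting $k\to\infty$ and then $\rho\to0$ in (A.2), we find $x\in\partial v(y)$ whenever $(x,y)\in\operatorname{supp}\pi$ and $y\in O$. Hence $\nabla v=\nabla\psi$ a.e. on $\{f>0\}$, and the Hessians agree at almost every density point of this set. In summary,
$$\nabla v_k\to\nabla\psi\ \text{ and }\ D^2v=H\quad f\text{-a.e.},\qquad\sup_k\int_E\operatorname{tr}H_k<\infty\ \text{ for compact }E\subset O .\tag{A.3}$$

*Step 2: replacing $\nu_k$ by $f$.* Take $Y_k,Y$ from Lemma A.1, and $\delta_k=o(h_k)$ with $\mathbb P(|Y_k-Y|>\delta_k)\to0$. We have
$$\mathrm{KL}\big(K_k(y,\cdot)\,|\,K_k(y',\cdot)\big)=\frac{v_k(y')-v_k(y)-\nabla v_k(y)\cdot(y'-y)}{\varepsilon_k}.$$
The right side is non-negative and convex in $y'$. Let $t_k=\sqrt d\,\delta_k$, and let $(\mathbf e_j)$ be the canonical basis. The ball $B(y,\delta_k)$ lies in the convex hull of the points $y\pm t_k\mathbf e_j$. On this ball, the relative entropy is therefore at most
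$$F_k(y)=\frac1{\varepsilon_k}\sum_{j=1}^d\big[v_k(y+t_k\mathbf e_j)+v_k(y-t_k\mathbf e_j)-2v_k(y)\big].$$
By (A.3), $\int_EF_k\le C_E\,t_k^2/\varepsilon_k\to0$ for compact $E\subset O$. Since $Y$ has a density, $F_k(Y)\to0$ in probability. Pinsker's inequality gives, along a subsequence,
$$\|K_k(Y_k,\cdot)-K_k(Y,\cdot)\|_1\to0\ \text{ a.s.},\qquad\text{and so}\qquad\|\nu_kK_k-fK_k\|_1\to0 .\tag{A.4}$$

*Step 3: the lower bound.* Let $\eta_k$ and $\eta_k'$ be the images of $K_k(Y_k,\cdot)$ and $K_k(Y,\cdot)$ under $x\mapsto(x-\nabla v_k(Y))/h_k$. The second moment matrix of $\eta'_k$ is $H_k(Y)$. The Fisher information of $\eta_k$ on the image of $\operatorname{int}\Omega$ is $I_k:=I_{K_k}(Y_k)$. These images exhaust $\mathbb R^d$, because $\nabla v_k(Y)\to\nabla\psi(Y)\in\operatorname{int}\Omega$ a.s.

By (A.4) and Lemma A.2, almost surely every finite limit point of $(H_k(Y),I_k)$ lies in the closed set
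$$\mathcal F=\{(H',I'):\ H'\ge0,\ I'\ge\operatorname{tr}H'^{-1}\}.$$
The triples $(Y,H_k(Y),I_k)$ are tight, by (A.3) and because $\mathbb EI_k$ is bounded. Let $(Y,H_\infty,I_\infty)$ be a limit in law along a subsequence. Testing against continuous functions with compact support disjoint from $\mathcal F$ shows that $I_\infty\ge\operatorname{tr}H_\infty^{-1}$ a.s.

We claim that
$$\mathbb E[H_\infty\mid Y]\le H(Y).\tag{A.5}$$
Fix $\xi\in\mathbb R^d$ and $T>0$. Let $g$ be a weak-$*$ limit point in $L^\infty(O)$ of $\min(\xi\cdot H_k\xi,T)$. Then $g\,dy\le\partial_{\xi\xi}v$ as measures, so $g\le\xi\cdot D^2v\,\xi$ a.e. Testing against $\zeta f$, with $\zeta$ bounded and continuous, shows that $g(Y)=\mathbb E[\min(\xi\cdot H_\infty\xi,T)\mid Y]$. Letting $T\to\infty$, for $\xi$ in a countable dense set, proves (A.5).

The map $H'\mapsto\operatorname{tr}H'^{-1}$ is strictly convex and strictly decreasing on positive definite matrices. Hence
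$$\lim_k\mathbb EI_k\ \ge\ \mathbb EI_\infty\ \ge\ \mathbb E\operatorname{tr}H_\infty^{-1}\ \ge\ \mathbb E\operatorname{tr}\big(\mathbb E[H_\infty|Y]\big)^{-1}\ \ge\ \tau(f).\tag{A.6}$$
This proves the first assertion.

*Step 4: the case of equality.* If $\mathbb EI_k\to\tau(f)<\infty$, all the inequalities in (A.6) are equalities. Then $H_\infty=H(Y)$ and $I_\infty=\operatorname{tr}H(Y)^{-1}$. As these limits are functions of $Y$, joint convergence in law with $Y$ implies convergence in probability. Along a subsequence it is almost sure. By the equality case of Lemma A.2,
$$H_k\to H\quad f\text{-a.e.},\qquad\int\big\|K_k(y,\cdot)-\mathcal N(\nabla v_k(y),\varepsilon_kH(y))\big\|_1f(y)\,dy\to0 .\tag{A.7}$$

*Step 5: strong convergence.* For a Borel set $E$, let $\mu_k^E=(\nabla v_k)_\#(f\mathbf 1_E)$ and $\mu^E=(\nabla\psi)_\#(f\mathbf 1_E)$. Both have densities, since $\nabla v_k$ is a diffeomorphism onto its image and $\mu^E\le\bar f$. Let $g\ge0$ be continuous with compact support. By change of variables, (A.1) and dominated convergence,
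$$\int\min(\mu_k^E,g)=\int_E\min\big(f,\,g(\nabla v_k)\det H_k\big)\longrightarrow\int_E\min\big(f,\,g(\nabla\psi)\det H\big)=\int\min(\mu^E,g).$$
The measures $\mu_k^E$ and $\mu^E$ have the same mass, so $\|\mu_k^E-g\|_1\to\|\mu^E-g\|_1$. Choosing $g$ close to $\mu^E$ shows that $\mu_k^E\to\mu^E$ in $L^1$.

Finally, fix $\rho>0$. Up to a null set, partition $\{f>0\}$ into countably many Borel sets $E_j$ such that $\|\mathcal N(0,H(y))-\mathcal N(0,\Sigma_j)\|_1\le\rho$ on $E_j$, for constant matrices $\Sigma_j>0$. By (A.7),
$$\limsup_k\Big\|fK_k-\sum_j\mu_k^{E_j}*\mathcal N(0,\varepsilon_k\Sigma_j)\Big\|_1\le\rho .$$
The $j$-th term of the sum converges in $L^1$ to $\mu^{E_j}$, and its mass does not depend on $k$. The sum therefore converges to $\sum_j\mu^{E_j}=\bar f$. Since $\rho$ is arbitrary, (A.4) concludes the proof. ∎

## B Flux estimates – Proofs of Lemmas 4.4, 4.5 and 4.6

We start with an observation. Let $m$ vanish outside $\Omega^2$ and satisfy $|m(x',x)|\le\eta\,G(x-x')$. Then
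$$e(x)=\int\big(m(x',x)-m(x,x')\big)dx'\quad\text{has size }C\eta .\tag{B.1}$$
Indeed, $|e|\le C\eta$ and $\int\zeta e=\iint(\zeta(x)-\zeta(x'))\,m(x',x)$. Integrating $\nabla\zeta$ along segments gives the flux
$$J(x)=\int_0^1\!\!\int m\big(x-tu,\,x+(1-t)u\big)\,u\,du\,dt .$$
It is supported in $\Omega$ by convexity, and $|J|\le C\eta h$.

*Proof of Lemma 4.4.* Apply (B.1) to $m(x',x)=\int P_0(z,x')\,b(z,x)\,\lambda(dz)$. The hypothesis on $\lambda$ gives $|m|\le\eta\,G(x-x')$, and the corresponding function $e$ is $\lambda b$. ∎

*Proof of Lemma 4.5.* For $M^{-1}I_d\le A\le MI_d$, let $\gamma^A$ be the density of $\mathcal N(0,\varepsilon A^{-1})$. Put $N_A(z)=\int_\Omega\gamma^A(x-z)dx$ and $t(z)=\operatorname{dist}(z,\partial\Omega)$. Then
$$N_A\ge c,\qquad|1-N_A|+|\partial_AN_A|\le Ce^{-ct^2/h^2}.\tag{B.2}$$

The bounds $c\le r_0\le C$ follow from (4.3). Since $\|P_0(z,\cdot)-\gamma_\varepsilon(\cdot-z)\|_1=2(1-N_{I_d}(z))$, (B.2) gives $\|r_0-\bar f*\gamma_\varepsilon\|_1\le Ch$. Also $\|\bar f*\gamma_\varepsilon-\bar f\|_1\le C(h^s+h)$. Hence $\|r_0-\bar f\|_1\le Ch^s$.

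Let $A=A_i(z)$. The quantity $\varphi_i(x)-\varphi_i(z)-\nabla\varphi_i(z)\cdot(x-z)$ differs from $\frac12(x-z)\cdot A(x-z)$ by at most $M|x-z|^{2+s}$. Both are at least $|x-z|^2/(2M)$. Therefore
$$\big|P_i(z,x)-\gamma^A(x-z)/N_A(z)\big|\le h^sG(x-z).$$
By (B.2), the map $A\mapsto\gamma^A(x-z)(1/N_A(z)-1)$ is Lipschitz with constant $e^{-ct^2/h^2}G(x-z)$. Since $A_i=I_d$ on $\partial\Omega$, we have $|A_i(z)-I_d|\le Mt^s$. As $t^se^{-ct^2/h^2}\le Ch^s$, we obtain, for all $z,x\in\Omega$,
$$b(z,x):=\bar f(z)(P_0-P_i)(z,x)=\bar f(z)\big(\gamma^{I_d}-\gamma^{A_i(z)}\big)(x-z)+O\big(h^sG(x-z)\big).$$
Gaussian densities are even, and $\bar f$ and $A_i$ are $s$-Hölder. Thus $|b(z,x)-b(x,z)|\le h^sG(x-z)$. We apply (B.1) to $m(z,x)=\frac12(b(z,x)-b(x,z))$. Since $\int b(x,z)dz=0$, the corresponding function $e$ is $r_0-\bar fP_i$. ∎

*Proof of Lemma 4.6.* By linearity we may take $C_0=1$. Let $J_z=\nabla\Phi_z$, where $\Phi_z$ solves $-\Delta\Phi_z=b(z,\cdot)-\int b(z,\cdot)$ on $\Omega$ with Neumann boundary conditions. Then $\int J_z\,\alpha_i(dz)$ is a flux of $\alpha_ib$. We let $\omega$ be the associated size.

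Even reflection turns this problem into a Poisson equation on $(\mathbb R/2\mathbb Z)^d$, whose Green function has gradient $O(|x|^{1-d})$. Consequently, $F_z(x)=(b(z,x),J_z(x)/h)$ satisfies
$$|F_z(x)|\le Ch^{-d}(1+|x-z|/h)^{1-d},$$
and it is Lipschitz in $x$ with constant $Ch^{-d-2}\le Cp^2$. For $Z\sim\bar f$ we get
$$|F_Z(x)|\le Ch^{-d},\qquad\mathbb E|F_Z(x)|^2\le C\ell h^{-d}.$$
The bound on $\mathbb E\|\omega\|_2^2$ follows. Bernstein's inequality on a net of polynomial cardinality gives, with probability at least $1-p^{-2}$,
$$\sup_x\Big|\int F_z(x)\,\alpha_i(dz)\Big|\le C\big(\sigma\sqrt{\ell\log p}+\sigma^2\log p\big).$$
By (4.1), the second term is smaller than the first.

For $d\ge3$, the Poincaré–Sobolev inequality gives by duality $\|J_z\|_2\le C\|b(z,\cdot)\|_q$. Hence
$$\mathbb E\|\omega\|_2^2\le\frac Cp\int_\Omega\big(\|b(z,\cdot)\|_2^2+h^{-2}\|b(z,\cdot)\|_q^2\big)dz ,$$
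which is (4.4) after rescaling. ∎
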